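\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}
\newtheorem{procedure}{Procedure}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\title{False discovery rate control for data-driven clusters:\\ the Poisson clumping heuristic as an upper bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In imaging, genomics and network studies, discoveries are often clusters of adjacent hypotheses, formed from the same data that are used to test them. The standard false discovery rate (FDR) procedures for such clusters rely on asymptotics or on the Poisson clumping heuristic. Filtering methods such as Weighted Focused BH are valid in finite samples, but they count multiplicity in hypotheses rather than clusters. We prove that the heuristic is a rigorous upper bound. For independent $p$-values on any graph, and any cluster statistic that grows with the cluster, the number of significant clusters is stochastically smaller than the Poisson variable with the same probability of being zero. We also show that such a bound, at each fixed threshold, suffices for FDR control by a step-down procedure. Consequently, comparing the ordered family-wise adjusted cluster $p$-values with $1-e^{-q},1-e^{-2q},\ldots$, and stopping at the first failure, controls the cluster-level FDR at level $q$. The same holds for monotone scan statistics on a line and, with a local calibration, for smoothed fields in any dimension. The step-up version can have FDR close to $2q$. For two-sided Gaussian tests with banded covariance, we prove FDR control for lead variants when the genome-wide significance threshold is multiplied by the number of reported loci.
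\end{abstract}

\section{Introduction}
When hypotheses are arranged in space, along a genome, or on a network, a single signal usually affects many neighboring tests. Researchers therefore merge adjacent small $p$-values into clusters and rank the clusters by their height, extent or mass. The reported findings are brain regions, genomic loci or network modules, and the relevant error is the proportion of reported clusters that contain no signal. Applying the Benjamini--Hochberg (BH) procedure \cite{BH} to the individual hypotheses does not control this error \cite{CF,SZY,Brz}. Control of the family-wise error rate (FWER) for clusters is routine, because it requires only the null distribution of the largest cluster statistic \cite{NH}. Control of the false discovery rate (FDR) is harder, since both the clusters and their number are random.

Katsevich, Sabatti and Bogomolov \cite{KSB} treat such merging as a filter, and their Focused BH procedure controls the FDR after filtering. Bogomolov and Nandi \cite{BN} increase its power with data-adaptive weights, and propose studying it for clusters under the dependence found in genome-wide association studies (GWAS). Both procedures estimate the number of false discoveries by adding a contribution from every hypothesis, as if no merging took place. The authors of \cite{KSB} suggested using instead the expected number of \emph{filtered} discoveries under the global null, and left the FDR control of this variant open.

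For clusters, essentially this estimate was proposed by Siegmund, Zhang and Yakir \cite{SZY}. They proved FDR control assuming that the false clusters form a Poisson process which is independent of the true clusters. These assumptions come from the Poisson clumping heuristic \cite{Aldous}. They do not hold exactly even for independent $p$-values, because clusters occupy space, exclude one another and share boundaries.

In this paper we obtain finite-sample control without either assumption. Section \ref{sec:main} shows that, for independent $p$-values on an arbitrary graph, the Poisson law is an upper bound for the number of significant clusters (Theorem \ref{thm:poisson}), and that a simple step-down procedure controls the cluster-level FDR (Theorem \ref{thm:fdr}). Its only input is the list of adjusted $p$-values from the usual FWER analysis. Section \ref{sec:dep} treats smoothed $p$-values and two-sided Gaussian tests, and compares the results with earlier work. Section \ref{sec:sharp} addresses sharpness, and Section \ref{sec:disc} states what remains open. All proofs are in the appendices.

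\section{Step-down testing of clusters}\label{sec:main}
\subsection{Preliminaries}
The hypotheses $H_1,\ldots,H_m$, with $p$-values $p_1,\ldots,p_m$, are the nodes of a fixed undirected graph $G$ on $\cH=\{1,\ldots,m\}$. The true null hypotheses are indexed by $\cH_0$, and $\cH_1=\cH\setminus\cH_0$. Given fixed cluster-forming thresholds $c_i$, node $i$ is \emph{active} if $p_i\le c_i$. A \emph{patch} is a nonempty connected set of active nodes, and a \emph{cluster} is a maximal patch. A cluster is \emph{false} if it is contained in $\cH_0$, and \emph{true} otherwise. For a reported collection of clusters $\mathcal U^*$, let
\[
\mathrm{FDP}=\frac{|\{C\in\mathcal U^*:C\subseteq\cH_0\}|}{\max(|\mathcal U^*|,1)},\qquad \mathrm{FDR}=\E[\mathrm{FDP}].
\]
Each patch $B$ has a score $s(B)\in[0,\infty]$, which is a fixed function of $B$ and $(p_i)_{i\in B}$. Small scores are significant.

\begin{condition}[monotonicity]\label{c:mono}
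If $B\subseteq B'$ are patches, then $s(B')\le s(B)$.
\end{condition}

\begin{condition}[calibration]\label{c:cal}
For every $t\ge0$,
\[
\P[s(B)>t\text{ for all patches }B\subseteq\cH_0]\ge e^{-t}.
\]
\end{condition}

The usual FWER analysis provides such scores. Let $T(B)$ be a statistic which does not decrease when $B$ grows or when its $p$-values decrease. Examples are the extent $|B|$, the height $\max_{i\in B}\log(1/p_i)$ and the mass $\sum_{i\in B}\log(c_i/p_i)$, with or without prior weights. Let $T_{\max}$ be its maximum over all patches, equal to $-\infty$ if there are none. Let $\P_0$ be the global null law, under which the $p$-values are independent and uniform. Set
\begin{equation}\label{eq:score}
\Lambda(x)=-\log\P_0[T_{\max}<x],\qquad s(B)=\Lambda(T(B)).
\end{equation}
Then $1-e^{-s(C)}$ is the FWER-adjusted $p$-value of cluster $C$, and Condition \ref{c:mono} holds. If the null $p$-values are independent and superuniform, the maximum of $T$ over patches in $\cH_0$ is stochastically smaller than $T_{\max}$ is under $\P_0$. Hence Condition \ref{c:cal} holds as well.

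\subsection{The cluster step-down algorithm}
\begin{procedure}\label{proc}
The input consists of the $p$-values, the graph, the thresholds $c_i$, the score function and a level $q\in(0,1)$.
\begin{enumerate}
\item Form the clusters and order their scores, $s_{(1)}\le s_{(2)}\le\cdots$.
\item Let $R$ be the largest $r\ge0$ such that $s_{(j)}\le qj$ for all $j\le r$.
\item Report the $R$ clusters with the smallest scores.
\end{enumerate}
\end{procedure}

With the scores (\ref{eq:score}), the $r$-th smallest adjusted $p$-value is compared with $1-e^{-qr}$. At $q=0.05$, the first cluster must reach $0.049$, the tenth $0.39$ and the twentieth $0.63$. Thus the procedure keeps every discovery of the FWER analysis at level $1-e^{-q}$.

For large $r$, the probability $e^{-qr}$ is hard to estimate by simulation. One may then divide $\cH$ into cells and replace $\Lambda(x)$ by the sum, over the cells, of minus the logarithm of the null probability that no patch meeting the cell has $T\ge x$. By Harris' inequality (recalled in Appendix \ref{app:fdr}), this sum is at least $\Lambda(x)$, so Condition \ref{c:cal} is preserved.

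\subsection{General FDR control results}
Write $Q_k(\lambda)$ for the probability that a Poisson variable with mean $\lambda$ is at least $k$, with $Q_k(\infty)=1$. The first result concerns cluster counts alone.

\begin{theorem}[Poisson clumping inequality]\label{thm:poisson}
Let $p_1,\ldots,p_m$ be independent, with arbitrary distributions, and assume Condition \ref{c:mono}. Fix $t$, and let $X$ be the number of clusters with score at most $t$. Then
\[
\P[X\ge k]\le Q_k\bigl(-\log\P[X=0]\bigr)\qquad\text{for all }k\ge1.
\]
\end{theorem}

The graph is arbitrary, and the clusters need not be rare or small. For instance, the theorem bounds the number of large clusters, or of distinct spanning clusters, in site percolation at any density. Writing $\lambda=-\log\P[X=0]$, the van den Berg--Kesten inequality \cite{BK} gives the geometric bound $(1-e^{-\lambda})^k$ and hence $\E[X]\le e^\lambda-1$. Theorem \ref{thm:poisson} gives $\E[X]\le\lambda$. The difference matters for FDR control, where $\lambda$ grows with the number of discoveries. Gladkov \cite{Gladkov} conjectured a comparison with Poisson tails for the number of disjoint open paths between two vertices. That is a different count, which we do not address.

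Let $V(t)$ be the number of false clusters with score at most $t$. The next result shows that bounds on $V(t)$ at each separate threshold are enough. Nothing is assumed about its joint behavior across thresholds.

\begin{proposition}\label{prop:step}
Let $\cF$ be a $\sigma$-field which determines the scores of the true clusters. Suppose that
\begin{equation}\label{eq:dom}
\P[V(t)\ge k\mid\cF]\le Q_k(t)\qquad\text{for all }t>0,\ k\ge1.
\end{equation}
\begin{itemize}
\item[(i)] Procedure \ref{proc} satisfies $\E[\mathrm{FDP}\mid\cF]\le q$.
\item[(ii)] Let $\alpha,\gamma\in(0,1)$, and replace each critical value $qj$ by the solution $\lambda_j$ of $Q_{\lfloor\gamma j\rfloor+1}(\lambda_j)=\alpha$. Then $\P[\mathrm{FDP}>\gamma]\le\alpha$.
\end{itemize}
\end{proposition}

Part (ii) follows the argument of Lehmann and Romano \cite{LR} and Guo and Romano \cite{GR}. Part (i) rests on an inequality for Poisson tails, Lemma \ref{lem:tails}. Together, Theorem \ref{thm:poisson} and Proposition \ref{prop:step} give the main result.

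\begin{theorem}\label{thm:fdr}
Assume that the $p$-values are independent and that Conditions \ref{c:mono} and \ref{c:cal} hold. Then, for every graph, every set $\cH_0$ and all distributions of the non-null $p$-values, (\ref{eq:dom}) holds and Procedure \ref{proc} has $\mathrm{FDR}\le q$.
\end{theorem}

Inequality (\ref{eq:dom}) also gives a confidence statement. At a pre-specified threshold $t$, the number of false clusters exceeds the $1-\alpha$ quantile of the Poisson$(t)$ law with probability at most $\alpha$. This is a finite-sample form of the set-level inference of Friston et al.\ \cite{Friston}, valid in the presence of signals.

\section{Dependent $p$-values}\label{sec:dep}
\subsection{Smoothed $p$-values and scan statistics}
Dependence often arises because each test pools independent items over a window.

\begin{assumption}\label{a:smooth}
There are independent real variables $\xi_1,\ldots,\xi_K$ and sets $A_i\subseteq\{1,\ldots,K\}$ such that $p_i$ is a nondecreasing function of $(\xi_j)_{j\in A_i}$. Two nodes are adjacent whenever their sets intersect. Each score is nondecreasing in the $p$-values.
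\end{assumption}

This covers one-sided moving averages with nonnegative kernels and Poisson scan statistics. It also covers the item-based intersection hypotheses of \cite{KSB,BN}, with any monotone combining function. In that setting the $\xi_j$ are item-level $p$-values, superuniform for null items, and $H_i$ states that all items in $A_i$ are null. Formula (\ref{eq:score}) again gives Condition \ref{c:cal}, with $\P_0$ now the law under which the items are uniform.

For windows which are not intervals, we use a local calibration.

\begin{condition}[calibration by cells]\label{c:cell}
There is a fixed partition of $\cH$ into cells $\mathcal C_1,\ldots,\mathcal C_L$ such that, for every $t>0$, the probabilities
\[
F_\ell(t)=\P[\text{some patch }B\subseteq\cH_0\text{ meeting }\mathcal C_\ell\text{ has }s(B)\le t]
\]
are smaller than $1/2$ and satisfy
\begin{equation}\label{eq:cell}
\sum_{\ell=1}^L\log\frac{1-F_\ell(t)}{1-2F_\ell(t)}\le t.
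\end{equation}
\end{condition}

To obtain such scores, evaluate the sum in (\ref{eq:cell}) under the global null for the patches with $T\ge x$, setting it to $\infty$ if a probability reaches $1/2$. Use the result in place of $\Lambda(x)$ in (\ref{eq:score}). Each term is $F_\ell+O(F_\ell^2)$. Therefore, when the $F_\ell$ are small, the sum is close to the expected number of cells met by significant null clusters.

\begin{theorem}\label{thm:smooth}
Suppose that Assumption \ref{a:smooth} and Condition \ref{c:mono} hold. Then (\ref{eq:dom}) holds, and Procedure \ref{proc} has $\mathrm{FDR}\le q$, in each of the following cases:
\begin{itemize}
\item[(i)] the sets $A_i$ are intervals, two nodes are adjacent exactly when their intervals intersect, and Condition \ref{c:cal} holds;
\item[(ii)] the sets $A_i$ are arbitrary and Condition \ref{c:cell} holds.
\end{itemize}
\end{theorem}

Item (i) needs neither stationarity nor a bound on the window lengths, so it includes multiscale scans. Item (ii) covers cluster extent and cluster mass for smoothed fields in any dimension.

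\subsection{Lead variants for two-sided Gaussian tests}
In GWAS the tests are two-sided and correlations have both signs, so Assumption \ref{a:smooth} need not hold. A different argument applies when each locus is represented by a single variant.

Let $Z\sim N(\mu,\Sigma)$, where $\Sigma$ is a positive definite correlation matrix and $\Sigma_{ij}=0$ for distinct nonadjacent nodes. Let $H_i$ be $\mu_i=0$, and let $p_i=2\Phi(-|Z_i|)$. A node is a \emph{peak} if its $p$-value is smaller than those of all its neighbors. Go through the peaks in increasing order of $p$-value, and retain a peak if its graph distance from every peak retained so far is at least three. The retained peaks are the \emph{leads}. Finally, let $N(t)$ be the largest number of pairwise nonadjacent nodes with $p$-values at most $t$, and let $\P_0$ and $\E_0$ refer to $\mu=0$.

\begin{theorem}\label{thm:gauss}
Let $t_1>0$ satisfy $\E_0[N(t_1)]\le q$. Let $R$ be the largest $r\ge0$ such that at least $r$ leads have $p_i\le rt_1$, and report the leads with $p_i\le Rt_1$. Then, for every $\mu$, the expected proportion of reported leads with $\mu_i=0$ is at most $q$.

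If distinct nodes $i,j$ are adjacent exactly when $|i-j|\le h$, it suffices that
\[
\P_0\bigl[\min_ip_i\le t_1\bigr]\le1-e^{-q}.
\]
\end{theorem}

In the banded case, $t_1$ is the genome-wide significance threshold at FWER level $1-e^{-q}$. The theorem thus replaces $m$ in the critical values $qr/m$ by the effective number of tests $q/t_1$. No tolerance region is involved: a null lead counts as an error even if it lies next to a signal.

\subsection{Comparison to existing methods}
Benjamini and Heller \cite{BHe} control the FDR for clusters that are specified independently of the test data. For data-driven clusters, the procedures of \cite{CF,SZY} rely on approximations, and the guarantees for peak testing in \cite{SGA,CS} are asymptotic. Perone Pacifico et al.\ \cite{PGVW} bound the proportion of false clusters through a confidence superset of the null region, which is a family-wise construction. Procedure \ref{proc} is a step-down version of the procedure of \cite{SZY}, with the Poisson mean defined by (\ref{eq:score}). The contribution here is the proof that it is valid without their distributional assumptions.

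The procedures of \cite{KSB,BN}, the selection-adjusted method of Brzyski et al.\ \cite{Brz}, and the dependency-graph method of Nguyen and Fithian \cite{NF} divide the error budget among individual hypotheses. This penalizes adding nearly identical tests, for example by refining a grid, although $\Lambda$ hardly changes. It also gives no direct way to use the null distribution of cluster extent or mass. For the related problem of locating change-points, FDR-controlling methods are given in \cite{LMS,DW}.

Effective numbers of tests have been used heuristically in FDR procedures \cite{LJ}. The proof of Theorem \ref{thm:gauss} deletes a neighborhood of each hypothesis, in the spirit of \cite{NF}, and conditions on the Gaussian residual used by Fithian and Lei \cite{FL}.

\section{Sharpness}\label{sec:sharp}
We first compare $\Lambda$ with the expected number of null clusters, which is the quantity proposed in \cite{KSB,SZY}. For a set of nodes $C$, let $\overline C$ consist of $C$ and its neighbors.

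\begin{proposition}\label{prop:rate}
In the setting of (\ref{eq:score}), fix $x$ and let $\mathcal B$ be the collection of clusters with $T\ge x$. Suppose that $\theta=\max_i\P_0[i\text{ lies in a member of }\mathcal B]<1$. Then
\[
\E_0|\mathcal B|\ \le\ \Lambda(x)\ \le\ \E_0\Bigl[\sum_{C\in\mathcal B}(1-\theta)^{-|\overline C|}\Bigr].
\]
\end{proposition}

The factor $(1-\theta)^{-|\overline C|}$ is close to one when $\theta|\overline C|$ is small, which is the regime that motivates the heuristic. Next, neither the level nor the step-down form of the procedure can be relaxed in general.

\begin{proposition}\label{prop:sharp}
Fix $q\in(0,1)$, and consider all models and scores which satisfy the assumptions of Theorem \ref{thm:fdr}.
\begin{itemize}
\item[(i)] The supremum of the FDR of Procedure \ref{proc} is $q$.
\item[(ii)] For the step-up rule $R=\max\{r:s_{(r)}\le qr\}$, the supremum is at least $1-(1-q)e^{-q}$. This exceeds $q$, and equals $2q+O(q^2)$ as $q\to0$.
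\end{itemize}
\end{proposition}

\section{Discussion}\label{sec:disc}
For independent tests on any graph, and for monotone scans on a line, the null distribution of the largest cluster statistic is all that is needed for cluster-level FDR control. An existing FWER analysis can therefore be converted into an FDR analysis by changing its critical values.

Several questions remain. We have not proved that Condition \ref{c:cal} suffices for smoothed fields in two or more dimensions, where Theorem \ref{thm:smooth} uses Condition \ref{c:cell}. The results for dependent tests require nonadjacent nodes to be independent, so they do not cover long-range dependence. The null distribution is treated as known, and the cluster-forming thresholds must be fixed in advance. Prior weights may enter the scores, but we have not incorporated the data-adaptive weights of \cite{BN}. Finally, this paper contains no numerical study of power.

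\appendix
\section*{Appendices}

\section{Proof of Theorem \ref{thm:poisson}}
\subsection*{A lemma on sequential exploration}
An \emph{exploration} of a nonempty index set $D$ reveals one or more of the variables $(\xi_j)_{j\in D}$, one at a time. The next index and the decision to stop depend only on the values already revealed. If the variables are independent, then at each stage the unrevealed variables have their original joint law, conditionally on what has been revealed.

\begin{lemma}\label{lem:explore}
Let $\xi_1,\ldots,\xi_K$ be independent. For each $D\subseteq\{1,\ldots,K\}$, let $N_D$ be a nonnegative integer-valued function of $(\xi_j)_{j\in D}$, with $N_\emptyset=0$. Assume that:
\begin{itemize}
\item[(a)] $N_D=0$ implies $N_{D'}=0$ for every $D'\subseteq D$;
\item[(b)] every nonempty $D$ has an exploration such that $N_D=b+N_U$, where $U\subset D$ is the set left unrevealed and $b\in\{0,1\}$ is determined by the revealed values.
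\end{itemize}
Then $\P[N_D\ge k]\le Q_k(-\log\P[N_D=0])$ for all $D$ and all $k\ge1$.
\end{lemma}

\noindent\emph{Proof.} Let $v(D)=\P[N_D=0]$. By (a), $v$ does not decrease when indices are removed. For $0<y\le1$ define
\[
g_k(y)=\frac{(\log(1/y))^k}{k!},\qquad \Psi_k(y)=y\sum_{j=0}^kg_j(y)=1-Q_{k+1}(-\log y).
\]
Differentiation gives $\Psi_k'=g_k$ for $k\ge0$, and $g_k'(y)=-g_{k-1}(y)/y$ for $k\ge1$. We prove by induction on $|D|$ that $\P[N_D\le k]\ge\Psi_k(v(D))$ for all $k\ge0$, where $\Psi_k(0)=0$. This is immediate if $D=\emptyset$, $k=0$ or $v(D)=0$, so we exclude these cases.

Write $v=v(D)$, run the exploration in (b), and put $Y=v(U)\in[v,1]$. The key step is the inequality
\begin{equation}\label{eq:key}
\P[N_D=0,\ Y>y]\le y\,\P[Y>y],\qquad v\le y<1.
\end{equation}
Let $\tau$ be the number of steps and $U_j$ the unrevealed set after $j$ steps, so that $U_0=D$ and $U_\tau=U$. The sequence $v(U_j)$ is nondecreasing and starts at $v\le y$. Hence $\{Y>y\}$ is the disjoint union of the events
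\[
E_j=\{\tau\ge j,\ v(U_{j-1})\le y<v(U_j)\},\qquad j\ge1.
\]
The $j$-th index is chosen before its value is seen, so $E_j$ is determined by the first $j-1$ revealed values. Given these values, the event $\{N_{U_{j-1}}=0\}$ has probability $v(U_{j-1})$, which is at most $y$ on $E_j$. By (a), this event contains $\{N_D=0\}$. Thus $\P[N_D=0,E_j]\le y\P[E_j]$, and summing over $j$ proves (\ref{eq:key}).

Given the complete exploration, the probability of $\{N_D=0\}$ is $(1-b)Y$. Applying the induction hypothesis to $U$, we obtain
\begin{align*}
\P[N_D\le k]&\ge\E[b\,\Psi_{k-1}(Y)+(1-b)\Psi_k(Y)]\\
&=\E[\Psi_{k-1}(Y)]+\E[(1-b)Yg_k(Y)]\\
&=\E[\Psi_{k-1}(Y)]+\E[\ind\{N_D=0\}g_k(Y)].
\end{align*}
Write each function of $Y$ as its value at $v$ plus the integral of its derivative. The last line becomes
\[
\Psi_{k-1}(v)+vg_k(v)+\int_v^1g_{k-1}(y)\Bigl(\P[Y>y]-\frac{\P[N_D=0,\ Y>y]}{y}\Bigr)dy.
\]
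The first two terms add up to $\Psi_k(v)$, and the integral is nonnegative by (\ref{eq:key}). \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:poisson}}
Take $\xi_i=p_i$. Let $N_D$ count the clusters of the subgraph induced by $D$ that have score at most $t$. If $D'\subseteq D$, each cluster in $D'$ is contained in a cluster in $D$, so Condition \ref{c:mono} gives (a).

For (b), reveal the smallest index in $D$. Then repeatedly reveal the smallest unrevealed index in $D$ that is adjacent to a revealed active node, until there is none. The revealed active nodes form a single cluster in $D$, or the empty set, and have no neighbor in $U$. The remaining clusters in $D$ are exactly the clusters in $U$. So (b) holds, with $b$ indicating that a cluster with score at most $t$ was revealed. Apply Lemma \ref{lem:explore} with $D=\cH$. \hfill$\square$

\subsection*{Disjoint intervals}
The following consequence is needed for Theorems \ref{thm:smooth} and \ref{thm:gauss}. It is a relative of the classical Poisson bound for renewal processes with new-better-than-used lifetimes \cite{BP}.

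\begin{lemma}\label{lem:interval}
Let $\xi_1,\ldots,\xi_K$ be independent. Consider finitely many events, each assigned a nonempty interval of indices and determined by the variables in that interval. Let $N$ be the largest number of occurring events with pairwise disjoint intervals. Then $\P[N\ge k]\le Q_k(-\log\P[N=0])$ for all $k\ge1$.
\end{lemma}

\noindent\emph{Proof.} Define $N_D$ in the same way, using only intervals contained in $D$. Property (a) is clear. Reveal $D$ from left to right, and stop with $b=1$ at the first index $j$ which completes the interval of an occurring event. If this never happens, then $b=0$, $U=\emptyset$ and $N_D=0$.

When $b=1$, the interval of every occurring event in $D$ either contains $j$ or lies in $U$. Hence $N_D\le1+N_U$. The interval just completed is disjoint from $U$, so equality holds. This proves (b). \hfill$\square$

\section{Proof of Proposition \ref{prop:step}}
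\begin{lemma}\label{lem:tails}
If $0=a_0<a_1\le\cdots\le a_n$, then
\[
\sum_{k=1}^n(a_k-a_{k-1})\,Q_k(k/a_k)\le1.
\]
\end{lemma}

\noindent\emph{Proof.} Let $\pi_k(u)=e^{-u}u^k/k!$. For $k\ge1$ we have $Q_k'=\pi_{k-1}$ and $k\pi_k(u)=u\pi_{k-1}(u)$. We claim that, for $u>0$ and $w\ge0$,
\begin{equation}\label{eq:tel}
\frac ku\,[Q_k(u)-Q_{k+1}(w)]\le Q_{k-1}(u)-Q_k(w).
\end{equation}
At $w=u$, both sides equal $\pi_{k-1}(u)$. The right side minus the left side has derivative $(w/u-1)\pi_{k-1}(w)$ in $w$, so its minimum is at $w=u$. This proves (\ref{eq:tel}).

Put $u_k=k/a_k$ for $1\le k\le n$, and $u_{n+1}=0$. Summation by parts and (\ref{eq:tel}) give
\begin{align*}
\sum_{k=1}^n(a_k-a_{k-1})Q_k(u_k)&=\sum_{k=1}^n\frac{k}{u_k}\,[Q_k(u_k)-Q_{k+1}(u_{k+1})]\\
&\le\sum_{k=1}^n[Q_{k-1}(u_k)-Q_k(u_{k+1})]=Q_0(u_1)-Q_n(0)=1.
\end{align*}
\hfill$\square$

\subsection*{Proof of item (i)}
Let $S(t)$ be the number of true clusters with score at most $t$. By the definition of $R$,
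\begin{equation}\label{eq:pass}
S(qr)+V(qr)\ge r\quad\text{for }1\le r\le R.
\end{equation}
Every unreported cluster has score above $q(R+1)$, so the reported clusters are exactly those with score at most $qR$. The number of false ones among them is $J=R-S(qR)$. For $k\ge1$, define the $\cF$-measurable quantities
\[
r_k=\min\{r\ge1:r-S(qr)\ge k\},\qquad a_k=\max_{1\le j\le k}\frac{j}{qr_j},
\]
and put $a_0=0$. If $1\le k\le J$, then $r_k\le R$, and (\ref{eq:pass}) gives $V(qr_k)\ge k$. Moreover, if $J\ge1$, then $\mathrm{FDP}=J/R\le J/r_J\le qa_J$. Therefore
\[
\mathrm{FDP}\le q\sum_{k=1}^m(a_k-a_{k-1})\,\ind\{V(qr_k)\ge k\}.
\]
Whenever $a_k>a_{k-1}$, we have $qr_k=k/a_k$. Taking conditional expectations, and using (\ref{eq:dom}) and Lemma \ref{lem:tails}, we obtain
\[
\E[\mathrm{FDP}\mid\cF]\le q\sum_{k=1}^m(a_k-a_{k-1})Q_k(k/a_k)\le q.
\]

\subsection*{Proof of item (ii)}
The values $\lambda_j$ are nondecreasing, so (\ref{eq:pass}) and the formula for $J$ hold with $\lambda_r$ in place of $qr$. Let $r^*=\min\{r\ge1:r-S(\lambda_r)>\gamma r\}$, which is finite and $\cF$-measurable. If $\mathrm{FDP}>\gamma$, then $r^*\le R$, and so $V(\lambda_{r^*})\ge\lfloor\gamma r^*\rfloor+1$. By (\ref{eq:dom}), this has conditional probability at most $\alpha$. \hfill$\square$

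\section{Proofs of Theorems \ref{thm:fdr} and \ref{thm:smooth}}\label{app:fdr}
By Proposition \ref{prop:step}, it is enough to prove (\ref{eq:dom}). Fix $t>0$, and call a patch \emph{significant} if its score is at most $t$.

For a fixed set of nodes $I$, let $\Gamma_I$ be the union of the clusters that meet $I$, and let $D_I=\cH\setminus(I\cup\overline{\Gamma_I})$. For each possible value $\Gamma$ of $\Gamma_I$,
\begin{equation}\label{eq:seed}
\{\Gamma_I=\Gamma\}=\{\text{all nodes of }\Gamma\text{ are active}\}\cap\{\text{all nodes of }(I\cup\overline\Gamma)\setminus\Gamma\text{ are inactive}\}.
\end{equation}
The clusters that do not meet $I$ are exactly the clusters of the subgraph induced by $D_I$. For $I=\cH_1$, these are the false clusters.

\subsection*{Proof of Theorem \ref{thm:fdr}}
Take $I=\cH_1$, and let $\cF$ be generated by $\Gamma_I$ and the $p$-values in it. By (\ref{eq:seed}), the event $\{\Gamma_I=\Gamma\}$ does not involve the $p$-values in the corresponding set $D=D_I\subseteq\cH_0$. Given $\cF$, these $p$-values are therefore independent with their original laws. By Condition \ref{c:cal}, the conditional probability that $D$ contains no significant patch is at least $e^{-t}$. Theorem \ref{thm:poisson}, applied to the subgraph induced by $D$, gives (\ref{eq:dom}). \hfill$\square$

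\subsection*{A conditioning lemma}
Harris' inequality \cite{Harris,EPW} states that two bounded nondecreasing functions of independent real variables have nonnegative covariance. Under Assumption \ref{a:smooth}, write $A(B)=\bigcup_{i\in B}A_i$. Let $\cF_I$ be generated by $\Gamma_I$ and the variables $\xi_j$, $j\in A(\Gamma_I)$. These $\sigma$-fields increase with $I$, and $\cF_I$ determines the clusters meeting $I$ and their scores.

\begin{lemma}\label{lem:harris}
Suppose that Assumption \ref{a:smooth} holds. For each $D\subseteq\cH$, let $f_D$ be a bounded nonincreasing function of $(p_i)_{i\in D}$. Then, on the event $\{D_I=D\}$, we have $\E[f_D\mid\cF_I]\le\E[f_D]$.
\end{lemma}

\noindent\emph{Proof.} Fix a value $\Gamma$ of $\Gamma_I$ with $D_I=D$, and fix the variables indexed by $A(\Gamma)$. The first event on the right of (\ref{eq:seed}) is then determined. The indicator of the second is a nondecreasing function of the remaining variables. No node of $D$ belongs to or is adjacent to $\Gamma$, so $A(D)\cap A(\Gamma)=\emptyset$. Thus $f_D$ is a nonincreasing function of the remaining variables alone. By Harris' inequality, conditioning on the second event cannot increase its mean. \hfill$\square$

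\subsection*{Proof of item (i) of Theorem \ref{thm:smooth}}
For every patch $B$, the set $A(B)$ is an interval. For $D\subseteq\cH_0$, let $M_D$ be the largest number of significant patches in $D$ whose intervals are pairwise disjoint. This is a nonincreasing function of $(p_i)_{i\in D}$, and $M_D\le M_{\cH_0}$. Distinct clusters have disjoint intervals, so $V(t)\le M_{D_I}$ for $I=\cH_1$. Lemmas \ref{lem:harris} and \ref{lem:interval} and Condition \ref{c:cal} now give
\[
\P[V(t)\ge k\mid\cF_{\cH_1}]\le\P[M_{\cH_0}\ge k]\le Q_k\bigl(-\log\P[M_{\cH_0}=0]\bigr)\le Q_k(t).
\]

\subsection*{Proof of item (ii) of Theorem \ref{thm:smooth}}
Fix a cell $\mathcal C_\ell=\{z_1,\ldots,z_n\}$, and put $F=F_\ell(t)$ and $\omega=F/(1-F)<1$. For $I\supseteq\cH_1$, let $X_I$ count the significant clusters that meet the cell and avoid $I$. Each of them is a patch in $D_I\subseteq\cH_0$. By Lemma \ref{lem:harris},
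\begin{equation}\label{eq:one}
\P[X_I\ge1\mid\cF_I]\le F\qquad\text{for every }I\supseteq\cH_1.
\end{equation}

We first bound the mean. Let $I_j=I\cup\{z_1,\ldots,z_j\}$, and let $E_j$ be the event that $z_j$ lies in a significant cluster which avoids $I_{j-1}$. Then $X_I=\sum_j\ind_{E_j}$ and $E_j\in\cF_{I\cup\{z_j\}}\subseteq\cF_{I_j}$. Decomposing $\{X_I\ge1\}$ according to the last $E_j$ that occurs, and applying (\ref{eq:one}) to $I$ and to each $I_j$, we get
\[
F\ge\sum_j\P[E_j,\ X_{I_j}=0\mid\cF_I]\ge(1-F)\,\E[X_I\mid\cF_I].
\]
Thus $\E[X_I\mid\cF_I]\le\omega$.

Next, write $(x)_k=x(x-1)\cdots(x-k+1)$. On $E_j$ we have $X_{I\cup\{z_j\}}=X_I-1$, so
\[
(X_I)_k=\sum_j\ind_{E_j}\,(X_{I\cup\{z_j\}})_{k-1}.
\]
Condition the $j$-th term on $\cF_{I\cup\{z_j\}}$. Induction on $k$, simultaneously for all $I\supseteq\cH_1$, gives $\E[(X_I)_k\mid\cF_I]\le\omega^k$. Hence $\P[X_I\ge k\mid\cF_I]\le\omega^k/k!$.

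Let $\lambda_\ell=-\log(1-\omega)$, which is the $\ell$-th term in (\ref{eq:cell}). If $W_1,\ldots,W_k$ are independent and uniform on $[0,1]$, then
\[
\frac{\omega^k}{k!}=\P\Bigl[\sum_{j=1}^kW_j\le\omega\Bigr]\le\P\Bigl[\prod_{j=1}^k(1-W_j)\ge1-\omega\Bigr]=Q_k(\lambda_\ell),
\]
because the variables $-\log(1-W_j)$ are standard exponential. So, given $\cF_I$, the count $X_I$ is stochastically smaller than Poisson$(\lambda_\ell)$.

Finally, apply this to the cells in turn, taking $I=\cH_1\cup\mathcal C_1\cup\cdots\cup\mathcal C_{\ell-1}$ for cell $\ell$. The resulting counts sum to $V(t)$, and each is determined by the $\sigma$-field used for the next cell. Successive conditioning shows that, given $\cF_{\cH_1}$, their sum is stochastically smaller than Poisson$(\sum_\ell\lambda_\ell)$. Since $\sum_\ell\lambda_\ell\le t$, (\ref{eq:dom}) follows. \hfill$\square$

\section{Proof of Theorem \ref{thm:gauss}}
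The $p$-values are almost surely distinct, and exactly $R$ leads are reported. Fix $i\in\cH_0$ and let $W=Z-\Sigma_{\cdot i}Z_i$, which is independent of $Z_i$. We have $Z_j=W_j$ for all nodes at distance at least two from $i$. Hence $W$ determines which nodes at distance at least three from $i$ are peaks, as well as their $p$-values. Let $L_i$ be the set retained when the selection of leads is applied to these peaks only, and define
\[
R_i=\max\bigl\{r\ge1:1+|\{j\in L_i:p_j\le rt_1\}|\ge r\bigr\}.
\]
This is a function of $W$.

Suppose that $i$ is a lead. Then no other peak within distance two of $i$ is retained. Deleting peaks that were not retained does not alter the selection, and $i$ excludes no peak at distance three or more. So the set of leads is $L_i\cup\{i\}$. If $i$ is also reported, the counts defining $R$ and $R_i$ agree for all $r\ge R$, and therefore $R=R_i$.

Let $g_i(t)=\P[i\text{ is a peak},\ p_i\le t\mid W]$. For $z>0$ and $|\rho|<1$, the inequality $|w+\rho z|<z$ is equivalent to
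\[
z>\max\{w/(1-\rho),\,-w/(1+\rho)\}.
\]
The case $z<0$ is analogous. Thus, given $W$ and the sign of $Z_i$, node $i$ is a peak exactly when $|Z_i|$ exceeds a threshold. It follows that
\[
g_i(t)=\tfrac12\min(t,c_+)+\tfrac12\min(t,c_-)
\]
for some $c_+,c_-\in[0,1]$ determined by $W$. In particular, $g_i(rt)\le rg_i(t)$ for $r\ge1$. The FDR is therefore at most
\[
\sum_{i\in\cH_0}\E\Bigl[\frac{g_i(R_it_1)}{R_i}\Bigr]\le\sum_{i\in\cH_0}\P[i\text{ is a peak},\ p_i\le t_1].
\]
Peaks are pairwise nonadjacent. So the number of null peaks with $p_i\le t_1$ is at most the largest number of pairwise nonadjacent null nodes with $p_i\le t_1$. The latter is at most $N(t_1)$ and depends only on $(Z_i)_{i\in\cH_0}$, which has the same law as under $\mu=0$. Hence $\mathrm{FDR}\le\E_0[N(t_1)]\le q$.

In the banded case, the Cholesky factor of $\Sigma$ has the same bandwidth. Under $\mu=0$, each $Z_i$ is thus a function of independent normal variables indexed by $\{\max(1,i-h),\ldots,i\}$. Two such intervals are disjoint exactly when the nodes are distinct and nonadjacent. Lemma \ref{lem:interval}, which requires no monotonicity, gives
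\[
\E_0[N(t_1)]\le-\log\P_0\bigl[\min_ip_i>t_1\bigr]\le q.
\]
\hfill$\square$

\section{Proofs of Propositions \ref{prop:rate} and \ref{prop:sharp}}
\subsection*{Proof of Proposition \ref{prop:rate}}
Apply Theorem \ref{thm:poisson} with the score $\ind\{T(B)<x\}$ and $t=0$. Summing the tail bounds gives $\E_0|\mathcal B|\le\Lambda(x)$.

Let $v(D)$ be the null probability that $D$ contains no patch with $T\ge x$, so that $v(\cH)=e^{-\Lambda(x)}$. The case $k=2$ of the theorem gives
\[
v(\cH)\Lambda(x)\le\P_0[|\mathcal B|=1]=\sum_C\P_0[C\in\mathcal B]\,v(\cH\setminus\overline C).
\]
The collection $\mathcal B$ is empty if $\cH\setminus\overline C$ contains no patch with $T\ge x$ and no node of $\overline C$ lies in such a patch. These $1+|\overline C|$ events are increasing in the $p$-values. By Harris' inequality, $v(\cH)\ge v(\cH\setminus\overline C)(1-\theta)^{|\overline C|}$, and likewise $v(\cH)\ge(1-\theta)^m>0$. Dividing the display by $v(\cH)$ gives the upper bound. \hfill$\square$

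\subsection*{Proof of Proposition \ref{prop:sharp}}
In both examples the null $p$-values are independent and uniform, and we let $M\to\infty$ with $n/M\to\infty$.

For item (i), take an edgeless graph with $n$ null nodes and $M$ non-null nodes whose $p$-values are zero. Let $c_i=1$ and $s(\{i\})=-(n+M)\log(1-p_i)$. Conditions \ref{c:mono} and \ref{c:cal} hold. The count $V(yM)$ is binomial, and $V(yM)/M\to y$ in probability, uniformly for bounded $y$. The number of scores at most $qr$ is therefore $M+qr+o_P(M)$, uniformly for $r=O(M)$. Hence $R/M\to1/(1-q)$ and $\mathrm{FDP}=1-M/R\to q$ in probability. With Theorem \ref{thm:fdr}, this proves (i).

For item (ii), take a star whose center and $n$ leaves are null, together with $M$ isolated non-null nodes. The center has threshold $1-e^{-q}$, and all other thresholds equal one. A patch containing the center has score $q$. Any other patch is a single node $i$, with score $q-(n+M)\log(1-p_i)$. Condition \ref{c:mono} holds. The probability in Condition \ref{c:cal} equals one for $t<q$, and equals $e^{-q-(t-q)n/(n+M)}\ge e^{-t}$ for $t\ge q$. Give the non-null nodes constant $p$-values for which their scores are $q(M+2)$.

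With probability $1-e^{-q}$ the center is active. There are then $M+1$ clusters, the step-up rule reports only the star, and $\mathrm{FDP}=1$. Otherwise each leaf is its own cluster. For fixed $1<y<1/(1-q)$, the number of scores at most $q\lceil yM\rceil$ is then $M(1+qy)+o_P(M)$, which exceeds $\lceil yM\rceil$ with probability tending to one. On this event, $\mathrm{FDP}\ge1-M/R\ge1-1/y$. Letting $y$ approach $1/(1-q)$ gives
\[
\liminf\mathrm{FDR}\ge1-e^{-q}+qe^{-q}.
\]
\hfill$\square$

\begin{thebibliography}{99}\small
\bibitem{Aldous} Aldous, D. (1989). \emph{Probability Approximations via the Poisson Clumping Heuristic}. Springer.
\bibitem{BP} Barlow, R.~E. and Proschan, F. (1975). \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston.
\bibitem{BHe} Benjamini, Y. and Heller, R. (2007). False discovery rates for spatial signals. \emph{J. Amer. Statist. Assoc.} 102.
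\bibitem{BH} Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Statist. Soc. B} 57.
\bibitem{BK} van den Berg, J. and Kesten, H. (1985). Inequalities with applications to percolation and reliability. \emph{J. Appl. Probab.} 22.
\bibitem{BN} Bogomolov, M. and Nandi, S. (2025). Leveraging the group structure of hypotheses for more powerful multiple testing with FDR control for the filtered rejection set. arXiv:2509.15444.
\bibitem{Brz} Brzyski, D., Peterson, C.~B., Sobczyk, P., Cand\`es, E.~J., Bogdan, M. and Sabatti, C. (2017). Controlling the rate of GWAS false discoveries. \emph{Genetics} 205.
\bibitem{CS} Cheng, D. and Schwartzman, A. (2017). Multiple testing of local maxima for detection of peaks in random fields. \emph{Ann. Statist.} 45.
\bibitem{CF} Chumbley, J.~R. and Friston, K.~J. (2009). False discovery rate revisited: FDR and topological inference using Gaussian random fields. \emph{NeuroImage} 44.
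\bibitem{DW} Davis, L. and Walther, G. (2026). An optimal false discovery rate controlling procedure for changepoint detection. arXiv:2608.00219.
\bibitem{EPW} Esary, J.~D., Proschan, F. and Walkup, D.~W. (1967). Association of random variables, with applications. \emph{Ann. Math. Statist.} 38.
\bibitem{FL} Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. \emph{Ann. Statist.} 50.
\bibitem{Friston} Friston, K.~J., Holmes, A., Poline, J.-B., Price, C.~J. and Frith, C.~D. (1996). Detecting activations in PET and fMRI: levels of inference and power. \emph{NeuroImage} 4.
\bibitem{Gladkov} Gladkov, N. (2024). Percolation inequalities and decision trees. arXiv preprint.
\bibitem{GR} Guo, W. and Romano, J.~P. (2007). A generalized Sidak--Holm procedure and control of generalized error rates under independence. \emph{Stat. Appl. Genet. Mol. Biol.} 6.
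\bibitem{Harris} Harris, T.~E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56.
\bibitem{KSB} Katsevich, E., Sabatti, C. and Bogomolov, M. (2023). Filtering the rejection set while preserving false discovery rate control. \emph{J. Amer. Statist. Assoc.} 118.
\bibitem{LR} Lehmann, E.~L. and Romano, J.~P. (2005). Generalizations of the familywise error rate. \emph{Ann. Statist.} 33.
\bibitem{LMS} Li, H., Munk, A. and Sieling, H. (2016). FDR-control in multiscale change-point segmentation. \emph{Electron. J. Statist.} 10.
\bibitem{LJ} Li, J. and Ji, L. (2005). Adjusting multiple testing in multilocus analyses using the eigenvalues of a correlation matrix. \emph{Heredity} 95.
\bibitem{NF} Nguyen, D.~T. and Fithian, W. (2025). Controlling the false discovery rate under a non-parametric graphical dependence model. arXiv preprint.
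\bibitem{NH} Nichols, T.~E. and Holmes, A.~P. (2002). Nonparametric permutation tests for functional neuroimaging: a primer with examples. \emph{Hum. Brain Mapp.} 15.
\bibitem{PGVW} Perone Pacifico, M., Genovese, C., Verdinelli, I. and Wasserman, L. (2004). False discovery control for random fields. \emph{J. Amer. Statist. Assoc.} 99.
\bibitem{SGA} Schwartzman, A., Gavrilov, Y. and Adler, R.~J. (2011). Multiple testing of local maxima for detection of peaks in 1D. \emph{Ann. Statist.} 39.
\bibitem{SZY} Siegmund, D.~O., Zhang, N.~R. and Yakir, B. (2011). False discovery rate for scanning statistics. \emph{Biometrika} 98.
\end{thebibliography}

\end{document}
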